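# Minimax estimation of autocovariance matrices for high dimensional autoregressions near a unit root

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the minimax rate, in the operator norm, for estimating the lag $k$ autocovariance matrix of a $p$-dimensional Gaussian $AR(r)$ process from $n\le p$ observations. The coefficient matrices and the innovation covariance matrix are $\alpha$-bandable with a sufficiently large constant, and the latter is bounded and may be singular. The maximal absolute row and column sums of the coefficient matrices add up to at most $1-\delta$. For $0<\delta\le1/4$ and $k\le1/\delta$ the rate is

$$\frac1\delta\min\Big\{1,\ \sqrt{\frac{\log p}{n\delta}}+\frac1\delta\Big(\frac\delta n\Big)^{\alpha/(2\alpha+1)}+\sqrt{\frac{v}{n\delta^2}}\Big\},$$

where $v=\log(1/\delta)$ if $\alpha=1$ and $v=1$ otherwise. For polynomial $p$, the bound $2^{-\alpha}$ that Furmańczyk (2021) imposes on the coefficients can therefore be replaced by $1-\delta_n$, without losing uniform consistency, if and only if $\delta_n n^{\min\{\alpha/(3\alpha+2),\,1/4\}}\to\infty$. Up to a logarithmic factor, the last term of the rate persists for $AR(1)$ processes with bandwidth 12 and identity innovation covariance. In that model $\delta^{-2+o(1)}$ observations are needed to improve on the order of the risk of the zero estimator.

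**Keywords** High dimensional data · Vector autoregression · Autocovariance matrix · Minimax lower bound · Near unit root

## 1 Introduction

A large covariance matrix can be estimated from a short sample when its entries decay away from the diagonal. For independent data this was shown by Bickel and Levina (2008), and the optimal rate was found by Cai et al. (2010). Extensions to autocovariance matrices of time series are due to Bhattacharjee and Bose (2014), Guo et al. (2016) and Furmańczyk (2021). The leading example in these three papers is a vector autoregression kept at a fixed distance from a unit root. We ask how small this distance may be.

Consider the stationary $p$-dimensional process

$$X_t=\sum_{i=1}^rA_iX_{t-i}+\varepsilon_t=\sum_{j=0}^\infty\Psi_j\varepsilon_{t-j},\tag{1}$$

where the $\varepsilon_t$ are i.i.d. $N(0,\Sigma)$. The matrix $\Gamma_k=E X_tX_{t-k}'$ is to be estimated from $X_1,\dots,X_n$. The usual estimator is $B_l(\hat\Gamma_k)$, where

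$$\hat\Gamma_k=\frac1{n-k}\sum_{t=k+1}^nX_tX_{t-k}',\qquad B_l(M)=\big(m_{ij}\mathbf 1(|i-j|\le l)\big).$$

For matrices with decay exponent $\alpha$, Furmańczyk (2021) gives this estimator the rate $(n^{-1}\log p)^{\alpha/(2\alpha+2)}$. He verifies his assumptions for (1) when the norms of the $A_i$ add up to less than $2^{-\alpha}$, and he leaves lower bounds and optimal rates as an open problem.

Our main contribution is Theorem 1, which solves this problem for Gaussian autoregressions with $p\ge n$ and with $2^{-\alpha}$ replaced by $1-\delta$, uniformly in $0<\delta\le1/4$. The rate has three terms. Two are counterparts of the terms known for independent data. The third arises because a shock survives for about $1/\delta$ steps and can travel across $1/\delta$ coordinates in that time. It shows that a vanishing relative error requires $n\delta^2\to\infty$, whereas $n\delta\to\infty$ is enough for a scalar process.

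One might expect a parametric model to avoid this cost. Theorem 2 shows that, up to a logarithmic factor, it does not, even when $\Sigma=I$ is known and each equation has at most 25 coefficients. The example is built from a doubly stochastic chain with steps of bounded length that spreads almost ballistically on all time scales up to $1/\delta$.

The paper is arranged as follows. Section 2.1 gives the minimax rate and a bound for the banded estimator. Section 2.2 treats banded $AR(1)$ processes, and Sect. 2.3 gives the consistency thresholds. Earlier work is discussed in Sect. 2.4, and Sect. 2.5 concludes. The lemmas and proofs are in the Appendix.

## 2 The minimax rate of autocovariance estimation

For a square matrix $M=(m_{ij})$, let $\|M\|_2$ be the operator norm and put

$$\|M\|_{(1,1)}=\max_j\sum_i|m_{ij}|,\qquad T(M,t)=\max_j\sum_{i:|i-j|>t}|m_{ij}|.$$

We use the two-sided versions

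$$\|M\|_*=\max\{\|M\|_{(1,1)},\|M'\|_{(1,1)}\},\qquad T_*(M,t)=\max\{T(M,t),T(M',t)\}.$$

Fix $r\ge1$, $\alpha>0$ and $L\ge12^\alpha$. Let $\mathcal P$ be the class of processes (1) that satisfy:

(C1) $\sum_{i=1}^r\|A_i\|_*\le1-\delta$;

(C2) $\sum_{i=1}^rT_*(A_i,t)\le Lt^{-\alpha}$ for all $t>0$;

(C3) $\lambda_{\max}(\Sigma)\le L$ and $T(\Sigma,t)\le Lt^{-\alpha}$ for all $t>0$.

Condition (C3) consists of conditions (A2) and (A5) of Furmańczyk (2021). As there, $\Sigma$ may be singular. For $\mathcal Q\subset\mathcal P$ define

$$R_k(\mathcal Q)=\inf_{\tilde\Gamma}\sup_{\mathcal Q}E\|\tilde\Gamma-\Gamma_k\|_2,$$

where the infimum is over all estimators. Throughout we assume

$$p\ge n\ge4,\qquad 0<\delta\le1/4,\qquad 0\le k\le1/\delta.\tag{2}$$

Positive constants $c,C,C_0,\dots$ depend only on $r,\alpha,L$ unless stated otherwise. The largest value of $\|\Gamma_k\|_2$ on $\mathcal P$ is of order $1/\delta$: see Lemma 2, and take $A_1=(1-\delta)I$, $\Sigma=I$. Thus $\delta R_k$ is a relative error.

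### 2.1 The main results

Let $v=\log(1/\delta)$ if $\alpha=1$ and $v=1$ otherwise. Put

$$\psi_1=\sqrt{\frac{\log p}{n\delta}},\qquad\psi_2=\frac1\delta\Big(\frac\delta n\Big)^{\alpha/(2\alpha+1)},\qquad\psi_3=\sqrt{\frac v{n\delta^2}},\qquad\psi=\psi_1+\psi_2+\psi_3 .$$

**Theorem 1** *Under (2),*

$$c\,\delta^{-1}\min(1,\psi)\le R_k(\mathcal P)\le C\,\delta^{-1}\min(1,\psi).$$

The upper bound is attained by a minimum distance estimator that uses knowledge of the class. We make no claim about its computational cost. Banding does almost as well.

**Proposition 1** *Suppose that (2) holds and $\psi\le1$. Let*

$$l_n=\big\lceil(n/\delta)^{1/(2\alpha+1)}+C_0(v/\delta)\log(e/\psi_3)\big\rceil$$

*with a suitable constant $C_0$. Then*

$$\sup_{\mathcal P}E\|B_{l_n}(\hat\Gamma_k)-\Gamma_k\|_2\le C\delta^{-1}\Big(\psi_1+\psi_2+\psi_3\sqrt{\log(e/\psi_3)}\Big).$$

If $\alpha<1$ and $\psi\le1$, then $\psi_2\ge\psi_3^{2/3}$, so in this case banding attains the minimax rate.

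### 2.2 Remarks on $AR(1)$ processes with banded coefficients

The example that gives $\psi_3$ in Theorem 1 has coordinates that receive no innovations. This degeneracy accounts for at most a logarithmic factor. Let $\mathcal P_0$ be the class of processes $X_t=AX_{t-1}+\varepsilon_t$ with

$$\|A\|_*\le1-\delta,\qquad a_{ij}=0\ \text{ for }|i-j|>12,\qquad\Sigma=I.$$

Then $\mathcal P_0\subset\mathcal P$ for every $\alpha$. Put $\psi_0=\psi_1+(n\delta^2)^{-1/2}$.

**Theorem 2** *Under (2), with absolute constants,*

$$\frac{c}{\log^{3/2}(1/\delta)}\,\delta^{-1}\min(1,\psi_0)\le R_k(\mathcal P_0)\le C\delta^{-1}\min(1,\psi_0).$$

*If moreover $n\le\delta^{-2+\gamma}$ for some $\gamma\in(0,1)$, then $R_k(\mathcal P_0)\ge c_\gamma/\delta$, where $c_\gamma>0$ depends only on $\gamma$.*

The idea is as follows, ignoring logarithms. Local interactions can produce a persistent factor that accounts for a fixed share of the variance of each of $1/\delta$ coordinates. We attach a persistent coordinate to each of these through a coefficient $\pm n^{-1/2}$. None of the signs can be determined reliably. All of them act on the same factor, so their effects on $\Gamma_k$ add up in the operator norm.

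**Remark A** The effect needs asymmetry. If $A$ is symmetric in $\mathcal P_0$, then $\Gamma_0=(I-A^2)^{-1}$. By Demko et al. (1984), its entries are bounded by $C\delta^{-1}\exp(-c\sqrt\delta\,|i-j|)$. By (13) below, banding at $l=\lceil C\delta^{-1/2}\log n\rceil$ then has vanishing relative error for $\Gamma_0$ as soon as $\delta^{-3/2}\log n+\delta^{-1}\log p=o(n)$.

### 2.3 Remarks on the admissible margin for $AR(r)$ processes

Condition (w2) and the class $\mathcal A$ of Furmańczyk (2021) both imply $\sum_i\|A_i\|_*<2^{-\alpha}$. The factor $2^\alpha$ enters his argument because $t$ is halved at each matrix multiplication. In Lemma 1 we compare $T_*(\Psi_j,\cdot)$ with the tail of a sum of independent jumps instead. The next result shows exactly how far the restriction can be relaxed. We write $a_n\gg b_n$ for $a_n/b_n\to\infty$.

**Corollary 1** *Let $n\to\infty$, suppose that (2) holds with $\delta=\delta_n$, and let $p$ be bounded by a fixed power of $n$.*

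*(i) $R_k(\mathcal P)\to0$ if and only if $\delta_n\gg n^{-\min\{\alpha/(3\alpha+2),\,1/4\}}$.*

*(ii) $\delta_nR_k(\mathcal P)\to0$ if and only if*

$$\delta_n\gg\begin{cases}n^{-\alpha/(\alpha+1)},&\alpha<1,\\ (n^{-1}\log n)^{1/2},&\alpha=1,\\ n^{-1/2},&\alpha>1.\end{cases}$$

Faster decay of the coefficients therefore stops helping at $\alpha=2$ for the absolute error, and beyond $\alpha=1$ for the relative error.

### 2.4 Comparison with previous studies

For fixed $\delta$, Theorem 1 gives the rate $\min\{1,n^{-\alpha/(2\alpha+1)}+(n^{-1}\log p)^{1/2}\}$. This is the rate of Cai et al. (2010) for independent data. For Gaussian autoregressions it improves on the bounds of Bhattacharjee and Bose (2014) and Furmańczyk (2021). Our lower bounds for $\psi_1$ and $\psi_2$ adapt the two arguments of Cai et al. (2010). Xiao and Bunea (2014) proved that banding is optimal for independent Gaussian data, and we use their argument for the stochastic error in Proposition 1.

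Guo et al. (2016) studied exactly banded autoregressions. They obtained the rate $\log(n/\log p)(n^{-1}\log p)^{1/2}$ for $B_l(\hat\Gamma_k)$, with stability constants that do not depend on $n$ and $p$. Theorem 2 shows, up to a logarithm, how the risk on $\mathcal P_0$ depends on the stability margin.

Basu and Michailidis (2015) bounded Gaussian sample covariances by the Hanson–Wright inequality and the supremum of the spectral density. Lemma 3 follows their method but retains one factor of the marginal covariance, which gives the correct power of $\delta$. Han and Li (2020) proved operator norm moment bounds for sample autocovariance matrices, with constants depending on the rate of decay of the dependence. Xu et al. (2026) treat heavy tails under exponentially decaying dependence.

Simchowitz et al. (2018) showed that, for $p$ small relative to $n$, the coefficient matrix of an autoregression can be estimated without a stability margin. Our target is $\Gamma_k$, for which the margin is decisive. The use of a nonreversible chain to avoid diffusive behaviour goes back to Diaconis et al. (2000), whose chain is tuned to one time scale. We have not found the term $\psi_3$, the multiscale chain of Lemma 6 or the thresholds of Corollary 1 in the literature.

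### 2.5 Conclusions

For the Gaussian class $\mathcal P$ and under (2), the dependence of the minimax risk on $n$, $p$ and $\delta$ is determined up to constants. Since every class containing $\mathcal P$ inherits the lower bound, no extension of the results of Furmańczyk (2021) to such a class can go below the thresholds of Corollary 1. We have not determined the exact logarithmic factor for $\mathcal P_0$, or the minimax rate for $\Gamma_0^{-1}$.

## Appendix

We write $|\cdot|$ for the Euclidean norm. The norm $\|\cdot\|_*$ is submultiplicative and dominates $\|\cdot\|_2$. We use the product inequality of Bhattacharjee and Bose (2014):

$$T_*(MN,s+t)\le\|M\|_*T_*(N,s)+\|N\|_*T_*(M,t).\tag{3}$$

Split the indices into consecutive blocks of length $l$, the last possibly shorter, and let $M_{ab}$ be the corresponding submatrices. For every integer $d\ge1$,

$$\|M\|_2\le(2d+1)\max_{|a-b|\le d}\|M_{ab}\|_2+T_*(M,dl).\tag{4}$$

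Indeed, each block diagonal has the norm of its largest block, and all entries outside the $2d+1$ central block diagonals have $|i-j|>dl$.

**Lemma 1** *Let $\mu(t)=\log t$ if $\alpha=1$ and $\mu(t)=1$ otherwise. On $\mathcal P$ we have $\|\Psi_j\|_*\le(1-\delta)^{j/r}$ for all $j\ge0$, and*

$$T_*(\Psi_j,t)\le Cjt^{-\alpha}\qquad\text{if }t\ge3\text{ and }j\le ct/\mu(t).$$

*Proof* Put $\Psi_j=0$ for $j<0$. We have $\Psi_0=I$ and $\Psi_j=\sum_iA_i\Psi_{j-i}=\sum_i\Psi_{j-i}A_i$ for $j\ge1$. The first claim follows from (C1) by induction.

Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d. positive variables with $P(\xi>t)=\min(1,Lt^{-\alpha})$, and let $\zeta_j=\xi_1+\dots+\xi_j$. We claim that for every row $a$ and every real $t$,

$$\sum_{b:|a-b|>t}|\Psi_j(a,b)|\le P(\zeta_j>t).$$

This is clear for $j=0$. Let $\nu$ be the measure that puts mass $\sum_i|A_i(a,b)|$ at $|a-b|$, for each $b$. By (C1) and (C2), $\nu((x,\infty))\le P(\xi>x)$ for all real $x$. By the induction hypothesis and $\zeta_{j-i}\le\zeta_{j-1}$, the left side of the claim is at most

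$$\int P(\zeta_{j-1}>t-x)\,\nu(dx)=E\,\nu\big((t-\zeta_{j-1},\infty)\big)\le P(\zeta_j>t).$$

The second recursion gives the same bound for columns.

Put $\bar\xi_i=\min(\xi_i,t)$, so that $P(\zeta_j>t)\le P(\sum_{i\le j}\bar\xi_i\ge t)$. If $\alpha<1$, apply Markov's inequality with $E\bar\xi\le Ct^{1-\alpha}$.

If $\alpha\ge1$, then $E\bar\xi\le C\mu(t)$, so $jE\bar\xi\le t/2$ and $j\le t$ for small $c$. For $\alpha=1$, apply Chebyshev's inequality with $E\bar\xi^2\le Ct$. For $\alpha>1$, fix $1<\beta<\min(\alpha,2)$ and $q>\max\{2,\alpha,2(\alpha-1)/(\beta-1)\}$. Then $E\bar\xi^2\le Ct^{2-\beta}$ and $E\bar\xi^q\le Ct^{q-\alpha}$. Rosenthal's inequality (Petrov 1995) bounds the probability by

$$Ct^{-q}\big\{jE\bar\xi^q+(jE\bar\xi^2)^{q/2}\big\}\le C\big\{jt^{-\alpha}+(j/t)^{q/2}t^{-(\beta-1)q/2}\big\}\le Cjt^{-\alpha}.\qquad\square$$

We now pass to the companion form. Let $X_t^\circ\in\mathbb R^{rp}$ have the entry $X_{t-m,a}$ in position $r(a-1)+m+1$, for $0\le m<r$ and $1\le a\le p$. Then $X_t^\circ=\Phi X_{t-1}^\circ+\varepsilon_t^\circ$, where $\Sigma^\circ=\operatorname{Var}\varepsilon^\circ_t$ is $\Sigma$ padded with zeros. For $r=1$ we have $\Phi=A_1$. Put

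$$G_s=\delta\,EX_t^\circ X_{t-s}^{\circ\prime},\qquad G=G_0.$$

Then $G_s=\Phi^sG$, and $\delta\Gamma_s$ is a submatrix of $G_s$.

**Lemma 2** *There are constants $C_1,C_2\ge1$ such that the following holds on $\mathcal P$. Let $h=\lceil C_1/\delta\rceil$ and*

$$S_i=\delta\sum_{j=ih}^{(i+1)h-1}\Phi^j\Sigma^\circ\Phi'^j,\qquad\omega(t)=\max\Big\{T_*(\Sigma^\circ,t),\ \max_{j\le h}T_*(\Phi^j,t)\Big\},$$

*so that $G=\sum_{i\ge0}S_i$. Then:*

*(a) $\|\Phi^j\|_*\le Ce^{-c\delta j}$, $\|\Phi^h\|_*\le1/2$, $\|S_i\|_*\le C4^{-i}$ and $\|G_s\|_*\le C$;*

*(b) $T_*(S_i,(2i+3)t)\le C(i+1)4^{-i}\omega(t)$ for $t>0$;*

*(c) $\omega(t)\le C\delta^{-1}t^{-\alpha}$ for $t\ge C_2v/\delta$;*

*(d) $\delta\,T_*(\Gamma_k,t)\le C(\delta^{-1}t^{-\alpha}+e^{-c\delta t/v})$ for $t>0$.*

*Proof* The $p\times p$ part of $\Phi^j$ indexed by the lags $(m,m')$ is $I$ or $0$ if $j\le m$. Otherwise it equals $\sum_{i>m'}\Psi_{j-m+m'-i}A_i$. Also $\|\Sigma\|_*\le2L$ by (C3). Lemma 1 now gives (a) for large $C_1$.

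Applying (3) to each term of $S_0$ gives $T_*(S_0,3t)\le C\omega(t)$. Applying it to the $2i+1$ factors of $S_i=(\Phi^h)^iS_0(\Phi'^h)^i$ gives (b).

For (c), put $t'=t/(4r)$. If $C_2$ is large, then $t'\ge3$ and $h\le ct'/\mu(t')$. Positions of $X_t^\circ$ more than $t$ apart belong to coordinates of $X_t$ more than $2t'$ apart. By (3), Lemma 1 and (C2), we have $T_*(\Psi_jA_i,2t')\le Cht^{-\alpha}$ for $j\le h$. Together with (C3), this proves (c).

For (d), write $G_k=\sum_i\Phi^kS_i$ and note that $k\le h$. If $t/(2i+4)\ge C_2v/\delta$, then (3), (b) and (c) give

$$T_*(\Phi^kS_i,t)\le C(i+1)^{1+\alpha}4^{-i}\delta^{-1}t^{-\alpha}.$$

For the remaining $i$ use the bound $C4^{-i}$. Sum over $i$ and use $\delta T_*(\Gamma_k,t)\le T_*(G_k,t)$. $\square$

Let $\hat G_s$ be $\delta$ times the average of $X_t^\circ X_{t-s}^{\circ\prime}$ over $r+s\le t\le n$. Write $\langle H,M\rangle=\operatorname{tr}(H'M)$.

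**Lemma 3** *Let $s+r\le n/2$. On $\mathcal P$, for every matrix $H$ and every $x>0$, with probability at least $1-2e^{-x}$,*

$$|\langle H,\hat G_s-G_s\rangle|\le C\Big(\sqrt{\frac{x\operatorname{tr}(HGH')}{n\delta}}+\frac{x\|H\|_2}{n\delta}\Big).$$

*For $s\le n/2$ the same holds with $\delta\hat\Gamma_s,\delta\Gamma_s,\delta\Gamma_0$ in place of $\hat G_s,G_s,G$.*

*Proof* The covariance matrix $\mathcal G$ of the whole sample satisfies $\|\mathcal G\|_2\le L(\sum_j\|\Phi^j\|_2)^2\le C\delta^{-2}$. The variable $\langle H,\hat G_s\rangle$ is a quadratic form in the sample with matrix $Q=(\delta/m)J\otimes H$. Here $J$ is a shift matrix with $m\ge n/2$ entries equal to one. For $\bar Q=\mathcal G^{1/2}Q\mathcal G^{1/2}$ we have $\|\bar Q\|_2\le C\|H\|_2/(n\delta)$, and the Frobenius norm satisfies

$$\|\bar Q\|_F^2\le\|\mathcal G\|_2\operatorname{tr}(Q\mathcal GQ')=\|\mathcal G\|_2\frac\delta m\operatorname{tr}(HGH')\le\frac{C\operatorname{tr}(HGH')}{n\delta}.$$

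The Hanson–Wright inequality (Rudelson and Vershynin 2013) states that, for a standard Gaussian vector $z$, we have $|z'\bar Qz-Ez'\bar Qz|\le C(\sqrt x\|\bar Q\|_F+x\|\bar Q\|_2)$ with probability at least $1-2e^{-x}$. This proves the first claim. The proof for $X_t$ is identical. $\square$

The next lemma shows that fitting the model to local autocovariances at three lags also determines the entries far from the diagonal. This removes the logarithm of Proposition 1.

**Lemma 4** *Let $\mathcal Q\subset\mathcal P$ be closed, let $h+r\le n/2$, let $l\ge1$ be an integer, and let $0<\eta\le1$. Suppose that $l+\log p\le Cn\delta\eta^2$ and that $\omega(l)\le C\eta$ on $\mathcal Q$. Then $R_k(\mathcal Q)\le C'\eta/\delta$.*

*Proof* Call a pair of nonzero vectors *local* if both are supported in one interval of at most $6l$ positions. For $\theta=(A_1,\dots,A_r,\Sigma)\in\mathcal Q$ put

$$\Delta(\theta)=\max_{s\in\{0,k,h\}}\ \sup_{(w,u)\text{ local}}\frac{|w'(\hat G_s-G_s(\theta))u|}{|w|\,\big(u'G(\theta)u+\eta^2|u|^2\big)^{1/2}}.$$

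This function is continuous in $\theta$ and in the data, and $\mathcal Q$ is compact. Let $\tilde\theta$ be a measurable minimizer, and estimate $\Gamma_k$ by $\Gamma_k(\tilde\theta)$. Below, $\theta$ is the true parameter, tildes refer to $\tilde\theta$, and $|u|_G=(u'Gu)^{1/2}$.

*Step 1: local fit.* Fix an interval $\mathcal I$ of at most $6l$ positions and unit vectors $w,y$ supported in it. Put $u=(G_{\mathcal I\mathcal I}+\eta^2I)^{-1/2}y$, so that $|u|_G\le1$ and $|u|\le1/\eta$. Lemma 3 with $H=wu'$ and $x=C(l+\log p)$ gives $|w'(\hat G_s-G_s)u|\le C\eta$ with probability at least $1-2e^{-x}$.

Take a union bound over $s$, over the intervals, and over $1/4$-nets for $w$ and $y$, each of size at most $9^{6l}$. It shows that $\Delta(\theta)\le C\eta$ with probability at least $1-1/p$. The complement contributes at most $C/(p\delta)\le C\eta/\delta$ to the risk. We may therefore assume $\Delta(\tilde\theta)\le\Delta(\theta)\le C\eta$.

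For local pairs and $s\in\{0,k,h\}$ we then have

$$|w'(G_s-\tilde G_s)u|\le C\eta|w|\big(|u|_G+|u|_{\tilde G}+\eta|u|\big).$$

Taking $s=0$ and $w=u$ gives the first inequality below, and the second follows:

$$|u|_{\tilde G}\le C(|u|_G+\eta|u|),\qquad|w'(G_s-\tilde G_s)u|\le C\eta|w|(|u|_G+\eta|u|).\tag{5}$$

*Step 2: local prediction error.* Fix $s\in\{k,h\}$. Put $\Theta=B_l(\Phi^s)$, $\tilde\Theta=B_l(\tilde\Phi^s)$ and $\Lambda=\Theta-\tilde\Theta$. These matrices have bounded $\|\cdot\|_*$ norms, while $\Phi^s-\Theta$ and $\tilde\Phi^s-\tilde\Theta$ have norms at most $C\eta$. Since $G_s=\Phi^sG$,

$$\Lambda G=(G_s-\tilde G_s)-\tilde\Theta(G-\tilde G)-(\Phi^s-\Theta)G+(\tilde\Phi^s-\tilde\Theta)\tilde G.$$

Let $w$ be a unit vector supported in one block of length $l$, and put $u=\Lambda'w$. The vectors $w$, $u$ and $\tilde\Theta'w$ have bounded norms and are supported in one interval of at most $3l$ positions. We apply (5) together with $|Gu|\le C|u|_G$ and $|\tilde Gu|\le C|u|_{\tilde G}$. This gives $|u|_G^2=w'\Lambda Gu\le C\eta(|u|_G+\eta)$, and hence

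$$|\Lambda'w|_G\le C\eta.\tag{6}$$

*Step 3: from local to global.* The matrices $S_i$ and $G-S_i$ are positive semidefinite. By (6),

$$|S_i\Lambda'w|\le\|S_i\|_2^{1/2}|\Lambda'w|_G\le C2^{-i}\eta .$$

So every block of $\Lambda S_i$ has norm at most $C2^{-i}\eta$. By Lemma 2(b), $T_*(\Lambda S_i,(2i+4)l)\le C(i+1)4^{-i}\eta$. Now (4) gives $\|\Lambda S_i\|_2\le C(i+1)2^{-i}\eta$. Summing over $i$, we obtain $\|\Lambda G\|_2\le C\eta$, and therefore

$$\|(\Phi^s-\tilde\Phi^s)G\|_2\le C\eta,\qquad s\in\{k,h\}.\tag{7}$$

*Step 4: conclusion.* Let $D=G-\tilde G$. We have $S_0=G-\Phi^hG\Phi'^h$, and similarly for $\tilde\theta$. By (7),

$$\big\|(S_0-\tilde S_0)-(D-\tilde\Phi^hD\tilde\Phi'^h)\big\|_2\le C\eta.\tag{8}$$

Since $\|D\|_2\le C$, this remains true when $\tilde\Phi^h$ is replaced by $B_l(\tilde\Phi^h)$. Then (5) with $s=0$ shows that the blocks of $S_0-\tilde S_0$ with $|a-b|\le3$ have norms at most $C\eta$, because the vectors involved lie in an interval of at most $6l$ positions. By (4) and Lemma 2(b), $\|S_0-\tilde S_0\|_2\le C\eta$.

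Returning to (8), we get $\|D\|_2\le\frac14\|D\|_2+C\eta$, so $\|D\|_2\le C\eta$. Finally, $G_k-\tilde G_k=(\Phi^k-\tilde\Phi^k)G+\tilde\Phi^kD$ has norm at most $C\eta$. $\square$

All examples for the lower bounds are $AR(1)$ processes, with $A_2=\dots=A_r=0$. Unused coordinates are independent standard white noise. Put $\rho=1-2\delta$ and $\sigma^2=(1-\rho^2)^{-1}$. By (2),

$$\frac1{4\delta}\le\sigma^2\le\frac1{3\delta},\qquad\rho^{k+1}\ge\frac1{32}.$$

**Lemma 5** *Let $n\delta\ge1$. Let $Y_t$ be a centered stationary Gaussian vector $AR(1)$ process. Let $F_t=w'Y_t$ with $|w|=1$, and let $Z_{t,i}=b_i'Y_t$ for $1\le i\le K$. Suppose that, for some $g>0$ and all $s,t,i$,*

$$\operatorname{Var}Z_{t,i}\le\frac1{8n},\qquad\operatorname{Cov}(Z_{t,i},F_s)\ge g\rho^{|t-s|}.$$

*For $\tau\in\{-1,1\}^K$, append to $Y_t$ the coordinates*

$$V_{t,i}=\rho V_{t-1,i}+\tau_iZ_{t-1,i}+e_{t,i},$$

*where the $e_{t,i}$ are i.i.d. $N(0,1)$ and independent of $Y$. If, in some fixed ordering of the coordinates, all these processes belong to $\mathcal Q$, then $R_k(\mathcal Q)\ge cg\sqrt K/\delta$.*

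*Proof* The entry of $\Gamma_kw$ in the coordinate $V_{\cdot,i}$ is $\operatorname{Cov}(V_{t,i},F_{t-k})=\tau_ig_i$, where

$$g_i=\sum_{j\ge0}\rho^j\operatorname{Cov}(Z_{t-1-j,i},F_{t-k})\ge g\rho^{k+1}\sigma^2\ge cg/\delta.$$

Given an estimator $\tilde\Gamma$, let $\hat\tau_i\in\{-1,1\}$ be the sign of the same entry of $\tilde\Gamma w$. If $d$ of these signs are wrong, then

$$\|\tilde\Gamma-\Gamma_k\|_2\ge\frac{cg}\delta\sqrt d\ge\frac{cg}\delta\cdot\frac d{\sqrt K}.\tag{9}$$

Let $\tau$ and $\tau'$ differ only in coordinate $i$. Given the whole path of $Y$, the sequences $V_{\cdot,1},\dots,V_{\cdot,K}$ are independent. The $i$th is a stationary scalar $AR(1)$ sequence shifted by $\tau_i\sum_j\rho^jZ_{t-1-j,i}$. Hence the Kullback–Leibler divergence between the two laws of the sample is at most

$$2(1-\rho^2)E\Big(\sum_j\rho^jZ_{-j,i}\Big)^2+2\sum_{t=2}^nEZ_{t-1,i}^2\le\frac{2(\delta^{-1}+n)}{8n}\le\frac12.$$

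By Pinsker's inequality the total variation distance is at most $1/2$. For uniformly distributed $\tau$, each sign is therefore wrong with probability at least $1/4$. This is Assouad's argument (Tsybakov 2009). Thus $Ed\ge K/4$, and (9) completes the proof. $\square$

**Lemma 6** *Let $q\ge1$ be an integer and $N=3(q+2)2^{q-1}$. There is a doubly stochastic matrix $P$ on the cycle $\mathbb Z_N$, with $P(x,y)=0$ unless $y-x\in\{1,2,3\}$, that has the following property. For each integer $1\le a\le q$, at least $Na/(2q+4)$ states $x$ satisfy*

$$\sum_{0\le j<N/3}\ \sum_yP^j(x,y)^2\le C2^aq^2,\tag{10}$$

*where $C$ is absolute.*

*Proof* Arrange cells $u=1,\dots,2^q$ in a cycle and put $d_u=\gcd(u,2^q)$. A cell with $d_u=d$ consists of a short path $f_1,\dots,f_d$ and a long path $s_1,\dots,s_{2d}$. The chain moves deterministically along each path. From the end of either path it moves to the start of either path of the next cell, with probability $1/2$ each. This matrix is doubly stochastic.

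For $i<q$ there are $2^{q-1-i}$ cells with $d_u=2^i$, and one cell has $d_u=2^q$. So the number of states is $3\sum_ud_u=N$. List the states of each cell in the consecutive triples $(s_{2i-1},f_i,s_{2i})$. Then every step moves forward by 1, 2 or 3.

Unroll the cycle periodically onto $\mathbb Z$ and start at a state $x$ of cell $u$. Before time $N/3$ the displacement is less than $N$. The reachable states therefore remain distinct on the cycle, and they lie in the cells $u+m$ with $0\le m\le2^q$.

Let $y$ lie in cell $u+m$ with $m\ge2$. Crossing cell $u+i$ takes $d_{u+i}(1+\beta_i)$ steps, where the $\beta_i$ are independent fair Bernoulli variables. Being at $y$ at a given time thus determines the value of $\sum_{i=1}^{m-1}d_{u+i}\beta_i$.

Put $b=\lfloor\log_2(m-1)\rfloor$. The numbers $d_{u+1},\dots,d_{u+m-1}$ include $2^i$ for every $0\le i<b$. The sum of the corresponding $b$ terms is uniform on $\{0,\dots,2^b-1\}$ and independent of the other terms. So the probability of being at $y$ at any given time is at most $2^{-b}\le2/m\le3/(m+1)$. The last bound is trivial for $m=0,1$.

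Each state of the unrolled chain is visited at most once. Hence the sum over time of the squared probabilities of being at $y$ is also at most $3/(m+1)$. The left side of (10) is therefore at most

$$H_u=9\sum_{m=0}^{2^q}\frac{d_{u+m}}{m+1},\qquad\text{and}\qquad\sum_{u=1}^{2^q}H_u=3N\sum_{m=0}^{2^q}\frac1{m+1}\le C2^qq^2.$$

The cells with $d_u<2^a$ contain $3a2^{q-1}=Na/(q+2)$ states in total, and at most $3\cdot2^{a-1}$ states each. The average of $H_u$ over these states is thus at most $C2^aq^2$. At least half of them have $H_u$ at most twice this average. $\square$

To place a cycle of length $N$ on a line we *fold* it, listing its points as $0,N-1,1,N-2,\dots$. Folding at most doubles distances.

**Proof of Theorem 1** *Upper bound.* Let $c_0$ be a small constant. If $\psi>c_0$, use the zero estimator and Lemma 2(a). Otherwise $n\delta\ge c_0^{-2}$, so $h+r\le n/2$. Take

$$l=\lceil(n/\delta)^{1/(2\alpha+1)}+C_2v/\delta\rceil.$$

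Since $(n/\delta)^{1/(2\alpha+1)}=n\delta\psi_2^2$ and $v/\delta=n\delta\psi_3^2$, we have $l+\log p\le Cn\delta\psi^2$. Lemma 2(c) gives $\omega(l)\le C\psi_2$. Now apply Lemma 4 with $\eta=\psi$.

*Lower bound, first term.* Let $\Sigma=I$ and $\kappa=c\delta\min(1,\psi_1)$. Consider $A=\rho I$ and the $p$ matrices obtained from it by adding $\kappa$ to one diagonal entry. All these processes are in $\mathcal P_0$. The derivative of $x^k/(1-x^2)$ on $[\rho,1)$ is at least $c\delta^{-2}$. So their matrices $\Gamma_k$ are at mutual distance at least $c\kappa\delta^{-2}$.

The divergence of each alternative from $A=\rho I$ is at most $(\kappa/\delta)^2$ for $X_1$, plus $\kappa^2/(2\delta)$ for each transition. The total is at most $(\kappa/\delta)^2(1+n\delta)\le\frac1{10}\log p$ for small $c$. The Fano-type bound of Tsybakov (2009, Theorem 2.5) gives

$$R_k(\mathcal P)\ge R_k(\mathcal P_0)\ge c\delta^{-1}\min(1,\psi_1).\tag{11}$$

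This proves the lower bound if $n\delta<6\log p$. From now on let $n\delta\ge6\log p$.

*Second term.* Put

$$K_0=\min\{(n/\delta)^{1/(2\alpha+1)},n\delta\},\qquad K=\lceil K_0\rceil,\qquad\kappa=c\sqrt{K_0\delta/n}=c\delta\min(1,\psi_2).$$

Then $2K\le p$, and $\kappa\le\min(\delta,K^{-\alpha})$ for small $c$. Let $Y_t$ consist of $K$ independent scalar $AR(1)$ processes with coefficient $\rho$ and unit innovation variance. Put $F_t=K^{-1/2}\sum_yY_{t,y}$ and $Z_{t,i}=\kappa K^{-1/2}F_t$ for $i\le K$.

The processes of Lemma 5 have $\|A\|_*\le\rho+\kappa$ and $T_*(A,t)\le\kappa\mathbf 1(t<2K)$, so they belong to $\mathcal P$. Also $\operatorname{Var}Z_{t,i}=\kappa^2\sigma^2/K\le1/(8n)$, and we may take $g=\kappa\sigma^2K^{-1/2}$. Hence $R_k(\mathcal P)\ge c\kappa\delta^{-2}\ge c\delta^{-1}\min(1,\psi_2)$.

*Third term.* Let $N=\lceil v/\delta\rceil$. Since $v\le\log p$, we have $3N\le n\le p$. Let $\pi$ be the point mass at 1 if $\alpha\ne1$, and let $\pi_d=1/(d(d+1))$ for $d\ge1$ if $\alpha=1$. Let $\Pi$ be the transition matrix of the random walk on $\mathbb Z_N$ with step law $\pi$. Define $Y_t=(U_t,W_t)\in\mathbb R^{2N}$ by

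$$U_t=\rho U_{t-1}+e_t^U,\qquad W_t=\rho\Pi W_{t-1}+\delta U_{t-1},$$

where the $e^U_t$ are i.i.d. $N(0,I)$. Put $F_t=N^{-1/2}\sum_xU_{t,x}$ and $Z_{t,x}=\kappa W_{t,x}$, where $\kappa=c\delta\min(1,\psi_3)$.

The processes of Lemma 5 have $\|A\|_*\le\rho+\delta=1-\delta$, and $\Sigma$ is diagonal with entries 0 and 1. Fold the cycle and list the three coordinates $U,W,V$ of each point consecutively. A step of length $d$ then joins positions at most $6d$ apart. Hence $T_*(A,t)\le\sum_{d>t/6}\pi_d\le(6/t)^\alpha$, and the processes belong to $\mathcal P$.

We have $W_t=\delta\sum_j\rho^j\Pi^jU_{t-1-j}$, and the rows of $\Pi^j$ sum to one. Therefore

$$\operatorname{Cov}(W_{t,x},F_s)=\frac{\delta\sigma^2}{\sqrt N}\sum_{j\ge0}\rho^{j+|t-1-j-s|}\ge\frac{c\rho^{|t-s|}}{\delta\sqrt N}.$$

The coordinates of $U$ are independent and $\Pi$ has nonnegative entries. By Minkowski's inequality and Parseval's identity,

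$$\operatorname{Var}W_{t,x}\le\delta^2\sigma^2\sum_y\Big(\sum_j\rho^j\Pi^j(x,y)\Big)^2=\frac{\delta^2\sigma^2}N\sum_{z^N=1}|1-\rho\hat\pi(z)|^{-2},\tag{12}$$

where $\hat\pi(z)=\sum_d\pi_dz^d$.

The term $z=1$ of the last sum equals $(2\delta)^{-2}$. For the other terms use $|1-\hat\pi(z)|\le2|1-\rho\hat\pi(z)|$. Let $z$ be the $m$th root from 1 in either direction, $1\le m\le N/2$, so that $|1-z|\ge4m/N$.

If $\alpha\ne1$, these terms add up to at most $CN^2\le C\delta^{-2}$. If $\alpha=1$, then $1-\hat\pi(z)=-z^{-1}(1-z)\log(1-z)$. Here $\log(1-z)$ has no zero on the unit circle and its real part is $\log|1-z|$, so $|\log(1-z)|\ge c\log(N/m)$. Splitting the sum at $m=\sqrt N$, we get

$$\sum_{1\le m\le N/2}\frac{CN^2}{m^2\log^2(N/m)}\le\frac{CN^2}{\log^2N}\le C\delta^{-2}.$$

In both cases (12) gives $\operatorname{Var}W_{t,x}\le C\sigma^2/N\le C/v$. Since $\kappa^2\le c^2v/n$, we have $\operatorname{Var}Z_{t,x}\le1/(8n)$ for small $c$. Lemma 5 with $K=N$ and $g=c\kappa/(\delta\sqrt N)$ gives $R_k(\mathcal P)\ge c\delta^{-1}\min(1,\psi_3)$.

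The largest of the three lower bounds is at least $c\delta^{-1}\min(1,\psi)$. $\square$

**Proof of Proposition 1** Since $\psi_3\le1$, we have $k\le1/\delta\le n/4$. For unit vectors $w,u$ supported in blocks of length $l$,

$$w'B_l(\hat\Gamma_k-\Gamma_k)u=\langle H,\hat\Gamma_k-\Gamma_k\rangle,\qquad H=B_l(wu'),\qquad\|H\|_F\le1.$$

Apply Lemma 3 and take a union bound over $1/4$-nets and over the at most $3p$ pairs of equal or adjacent blocks. Then use (4) with $d=1$ and integrate the tail. For every $l\ge1$ and $k\le n/2$ this gives

$$\delta E\|B_l(\hat\Gamma_k-\Gamma_k)\|_2\le C\Big(\sqrt{\frac{l+\log p}{n\delta}}+\frac{l+\log p}{n\delta}\Big).\tag{13}$$

For $l=l_n$ we have $(l+\log p)/(n\delta)\le C(\psi_1^2+\psi_2^2+\psi_3^2\log(e/\psi_3))$, which is bounded. By Lemma 2(d), $\delta\|B_{l_n}(\Gamma_k)-\Gamma_k\|_2\le C(\psi_2+\psi_3)$ if $C_0$ is large. Adding the two bounds proves the claim. $\square$

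**Proof of Theorem 2** Take $r=1$, $\alpha=2$ and $L=144$, so that all constants are absolute. On $\mathcal P_0$ we have $\omega(12h)=0$. If $\psi_0$ is below a small constant, the upper bound follows from Lemma 4 with $l=12h$ and $\eta=\psi_0$. Otherwise the zero estimator suffices.

If $n\delta<6$, both lower bounds follow from (11). So let $n\delta\ge6$. Take the smallest $q\ge1$ for which the number $N$ of Lemma 6 is at least $1/\delta$. Then $N\le3/\delta$, $2N\le p$, and $q$ is of order $\log(1/\delta)$. Let

$$Y_t=\rho PY_{t-1}+e_t^Y,\qquad F_t=N^{-1/2}\sum_xY_{t,x},$$

where the $e^Y_t$ are i.i.d. $N(0,I)$. Since $P$ is doubly stochastic,

$$\operatorname{Cov}(Y_{t,x},F_s)=\sigma^2N^{-1/2}\rho^{|t-s|}.$$

The numbers $\phi_j=\sum_yP^j(x,y)^2$ do not increase with $j$, because $\|P\|_2\le1$. Grouping the indices $j$ into runs of length $N/3$, we obtain

$$\operatorname{Var}Y_{t,x}=\sum_j\rho^{2j}\phi_j\le\frac{1}{1-\rho^{2N/3}}\sum_{j<N/3}\phi_j\le2\sum_{j<N/3}\phi_j.$$

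Fix $1\le a\le q$. For each of the $K\ge Na/(2q+4)$ states that satisfy (10), put $Z_{t,x}=\kappa Y_{t,x}$, where

$$\kappa=\min\{\delta,\ c(n2^aq^2)^{-1/2}\}.$$

Then $\operatorname{Var}Z_{t,x}\le1/(8n)$ for small $c$. Insert each new coordinate $V_{\cdot,x}$ into the cycle directly after $x$, and fold. The resulting coefficient matrices have bandwidth at most 12 and $\|A\|_*\le\rho+\kappa\le1-\delta$, while $\Sigma=I$. Lemma 5 with $g=\kappa\sigma^2N^{-1/2}$ gives

$$R_k(\mathcal P_0)\ge\frac c\delta\sqrt{\frac aq}\,\min\Big\{1,\frac1{q\,2^{a/2}\,\delta\sqrt n}\Big\}.\tag{14}$$

Taking $a=1$ and combining with (11) proves the first lower bound.

For the second, take $a=\lceil\gamma q/2\rceil$. Since $2^q\le3/\delta$, we have $2^aq^2\le C_\gamma\delta^{-\gamma}$. If $n\delta^2\le\delta^\gamma$, the right side of (14) is therefore at least $c_\gamma/\delta$. $\square$

**Proof of Corollary 1** By Theorem 1, $R_k(\mathcal P)\to0$ if and only if $\psi/\delta\to0$, that is,

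$$n\delta^3\gg\log n,\qquad n^\alpha\delta^{3\alpha+2}\to\infty,\qquad n\delta^4\gg v.$$

The third condition implies the first. For $\alpha=1$ the second implies the third. This proves (i).

Similarly, $\delta R_k(\mathcal P)\to0$ if and only if

$$n\delta\gg\log n,\qquad n^\alpha\delta^{\alpha+1}\to\infty,\qquad n\delta^2\gg v.$$

The second condition implies the others when $\alpha<1$, and the third implies the others when $\alpha\ge1$. Finally, $n\delta^2\gg\log(1/\delta)$ is equivalent to $n\delta^2\gg\log n$. This proves (ii). $\square$
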